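# The $\ell_1$-penalty as the price of non-linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tuning parameter $\lambda$ of an $\ell_1$-penalized M-estimator whose loss is only known to be Lipschitz in each component of the parameter. Contraction inequalities multiply the Lasso value $\sqrt{\log p/n}$ by a factor measuring the overlap of the Lipschitz envelopes. We show that the cost of the overlap is additive, and we find the optimal bound in terms of the Gram matrix of the envelopes, for all $n$ and $p$. For example, if each observation involves $r$ parameters, then $\sqrt{r\log p/n}$ improves to $\sqrt{(r+\log p)/n}$. We also evaluate the generic chaining bound on every orthosymmetric convex parameter set. Up to universal constants, it is the bound for the linear model plus the radius of the set in a weighted $\ell_1$-norm.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ and loss functions $\rho_\theta$, $\theta\in\Theta\subset\mathbb R^p$. Write $P_n$ for the average over the sample, $P$ for its expectation, and $\|g\|_n^2:=P_ng^2$. Oracle inequalities for
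$$\hat\theta:=\arg\min_{\theta\in\Theta}\{P_n\rho_\theta+\lambda\|\theta\|_1\}$$
require the penalty to dominate the process $Y(\theta,\theta^*):=(P_n-P)(\rho_\theta-\rho_{\theta^*})$ on the sets $\Theta_M(\theta^*):=\{\theta\in\Theta:\|\theta-\theta^*\|_1\le M\}$. Van de Geer (2013) studies this process under the following assumption.

**Condition 1.1** (Componentwise Lipschitz condition). For some constants $c_{i,\theta}$ and some envelopes $\psi_j\ge0$, the functions $\rho^c_\theta(X_i,i):=\rho_\theta(X_i)-c_{i,\theta}$ satisfy
$$|\rho^c_\theta(X_i,i)-\rho^c_{\tilde\theta}(X_i,i)|\le\sum_{j=1}^p|\theta_j-\tilde\theta_j|\,\psi_j(X_i,i)\qquad\forall\ i,\theta,\tilde\theta .$$

Let $\varepsilon_1,\dots,\varepsilon_n$ be a Rademacher sequence independent of the sample $\mathbf X$. After symmetrization, the quantity to be bounded is
$$E_n:=\mathbb E\Big(\sup_{\theta\in\Theta_M(\theta^*)}\Big|\frac1n\sum_{i=1}^n\varepsilon_i(\rho^c_\theta-\rho^c_{\theta^*})(X_i,i)\Big|\ \Big|\ \mathbf X\Big).$$

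Let $K_n:=\max_j\|\psi_j\|_n$. Let $\Sigma_n:=P_n\psi\psi^T$ be the Gram matrix, with extreme eigenvalues $\underline\Lambda_n^2\le\bar\Lambda_n^2$. For normalized envelopes, Theorem 4.3 of van de Geer (2013) bounds $E_n$ by a multiple of $M(\bar\Lambda_n/\underline\Lambda_n)\sqrt{\log (2p)/n}$, which needs $p\le n$. A comparison by Slepian's inequality gives $M\bar\Lambda_n\sqrt{\log(2p)/n}$ for all $p$. If at most $r$ envelopes are non-zero at each observation, the vector contraction inequality of Maurer (2016) gives $MK_n\sqrt{r\log(2p)/n}$. For related inequalities, see Chi (2010) and Foster and Rakhlin (2019). Some cost of non-linearity is unavoidable: with constant envelopes, Feldman (2016) obtains deviations of order $\sqrt{p/n}$ on the $\ell_1$-ball.

In the three upper bounds just displayed, the cost of non-linearity multiplies the cost $\log p$ of searching for the relevant coordinates. We ask whether the two costs really interact, and what the best bound in terms of $\Sigma_n$ is.

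It turns out that the costs only add. Define
$$\kappa_m:=\max_{1\le|S|\le m}\frac{\|\sum_{j\in S}\psi_j\|_n}{\sqrt{|S|}},\qquad \nu_n:=\max_{j\le n\wedge p}K_{(j)}\sqrt{\log(j+1)},$$
where $K_{(1)}\ge K_{(2)}\ge\cdots$ are the ordered norms $\|\psi_j\|_n$. We prove that
$$E_n\le CM\,\frac{\kappa_n+\nu_n}{\sqrt n}\le C'M\sqrt{\frac{\bar\Lambda_n^2+K_n^2\log(n\wedge p)}{n}} .\tag{1}$$
The first inequality is optimal for every $\Sigma_n$, in the sense of Theorem 3.1.

This additivity extends to every convex parameter set that is invariant under sign changes. There the generic chaining bound is the sum of a linear term and the bound for the hardest inscribed rectangle. The second term is equivalent to a weighted $\ell_1$-radius (Theorem 3.2). Thus, whichever sign-invariant norm serves as penalty in the linear model, non-linearity is paid for by adding a weighted $\ell_1$-penalty.

We use the majorizing measure theorem (Talagrand (2005)) for the linear term. The closest geometric work is van Handel (2018, Section 5). It reduces the chaining functional of an $\ell_1$-ball in a lattice norm to covering numbers, which then remain to be estimated. The recursion in our Lemma 4.2 is in the spirit of his contraction principle. Locating a set of coordinates from a short description is an idea familiar from Kleitman and Winston (1982). Hardest rectangles come from Donoho, Liu and MacGibbon (1990). Lemma 4.4 is a weak-type factorization of the kind studied by Nikishin (1970), and its summation over scales resembles that of Cwikel (1977). Our extremal losses are built from error-correcting codes, as are those of Feldman (2016).

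### 1.1 Organization of the paper

Section 2 gives the consequence for the tuning parameter. Section 3 states the two main theorems. Section 4 contains the geometric arguments, and Section 5 discusses the scope of the results. The theorems are proved in Section 6.

Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. Suprema are assumed measurable.

## 2 The tuning parameter

The oracle inequalities in Theorems 2.1 and 2.2 of van de Geer (2013) hold for $\lambda>\lambda_0$ on sets of the form
$$\mathcal T_M(\theta^*):=\{|Y(\theta,\theta^*)|\le\lambda_0(\|\theta-\theta^*\|_1\vee\lambda_0)\ \ \forall\,\theta\in\Theta_M(\theta^*)\}.$$

**Theorem 2.1.** *Assume Condition 1.1, with $\max_jP\psi_j^2\le\bar K^2$. For a constant $\bar\kappa$, let $\mathcal T_0:=\{K_n\le\bar K,\ \kappa_n\le\bar\kappa\}$. For $t\ge1$ and a sufficiently large $C$, put*
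$$\lambda_0:=C\sqrt{\frac{\bar\kappa^2+\bar K^2(\log(n\wedge p)+t)}{n}},\qquad J:=1+\lceil\log_2((M/\lambda_0)\vee1)\rceil .$$
*Then $\mathbb P(\mathcal T_M(\theta^*))\ge1-4Je^{-t}-4\,\mathbb P(\mathcal T_0^c)$.*

**Remark 2.1.** Suppose that each observation involves at most $r$ parameters, as in comparisons of $r$ items or in a crossed design with $r$ factors. By the Cauchy–Schwarz inequality, one may take $\bar\kappa=\sqrt r\,\bar K$. The Lasso order therefore remains valid for $r$ up to $\log p$, however the $r$ parameters enter the loss. Remark 4.1 shows that the estimator can fail when the term $\bar\kappa$ is omitted.

## 3 Bounds for the symmetrized process

From now on the sample is fixed. We discard coordinates whose envelope vanishes on the whole sample. Let $\Psi$ be the $n\times p$ matrix with entries $\psi_j(X_i,i)/\sqrt n$, so that $\Sigma_n=\Psi^T\Psi$. With $|\theta|$ the vector of absolute values, define the *envelope norm*
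$$\|\theta\|_\psi:=\big\|\Psi|\theta|\big\|_2=\big(|\theta|^T\Sigma_n|\theta|\big)^{1/2}.$$

Under Condition 1.1, the map with coordinates $F_i(\theta):=(\rho^c_{\theta^*+\theta}-\rho^c_{\theta^*})(X_i,i)/\sqrt n$ satisfies
$$F(0)=0,\qquad\|F(\theta)-F(\tilde\theta)\|_2\le\|\theta-\tilde\theta\|_\psi .\tag{2}$$
For a compact set $T\ni0$, let
$$W(T):=\sup_F\ \mathbb E\sup_{\theta\in T}|\varepsilon^TF(\theta)|,$$
where $F$ ranges over all maps $T\to\mathbb R^n$ satisfying (2). Then $E_n\le W(T)/\sqrt n$, with $T$ the closure of $\Theta_M(\theta^*)-\theta^*$.

### 3.1 $\ell_1$-balls

Let $B_M:=\{\theta\in\mathbb R^p:\|\theta\|_1\le M\}$.

**Theorem 3.1** (Additive contraction theorem). *The following holds for all $n$, $p$ and all envelopes.*

*(i) If $0\in T\subset B_M$, then $W(T)\le CM(\kappa_n+\nu_n)$. In particular, Condition 1.1 implies (1).*

*(ii) Conversely, $W(B_M)\ge cM(\kappa_n+\nu_n)$. This lower bound is achieved by a loss that satisfies Condition 1.1 with envelopes $\psi'$ for which $\|\cdot\|_{\psi'}\le\|\cdot\|_\psi$.*

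**Corollary 3.1.** *Assume Condition 1.1, with at most $r\le n\wedge p$ non-zero envelopes at each observation. Then*
$$E_n\le CMK_n\sqrt{\frac{r+\log(n\wedge p)}{n}} .$$
*For all $n,p,r$, this order is attained under the same assumptions.*

**Proof.** The upper bound follows from $\kappa_n\le\sqrt r K_n$. For the lower bound, use the two constructions in the proof of Theorem 3.1(ii). Take the first with $k=r$ and $v_j=K_n$, and the second with $j=n\wedge p$ and $K_{(j)}=K_n$. They have at most $r$ non-zero envelopes per observation. $\square$

For weighted penalties, the logarithm multiplies only the diagonal of the Gram matrix.

**Corollary 3.2.** *Let*
$$\lambda_j^2:=\frac1n\Big((\Sigma_n)_{jj}\log(2p)+\sum_{k=1}^p(\Sigma_n)_{jk}\Big).$$
*If $\sum_j\lambda_j|\theta_j|\le M$ on $T$, then $W(T)/\sqrt n\le CM$.*

**Proof.** The entries of $\Sigma_n$ are non-negative, so $a^T\Sigma_na\le\sum_ja_j^2\sum_k(\Sigma_n)_{jk}$. The envelopes $\psi_j/\lambda_j$ therefore have $\kappa_n\le\sqrt n$ and $\nu_n\le\sqrt n$. Apply Theorem 3.1 in the coordinates $\lambda_j\theta_j$. $\square$

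**Remark 3.1.** Comparison with a Gaussian process that is linear in $\theta$ cannot give these bounds. Let $\Sigma_n$ be block diagonal, with $p/r$ blocks of ones of size $r\times r$. Suppose that a centered Gaussian vector $G$ satisfies $\operatorname{var}(\theta^TG)\ge\|\theta\|_\psi^2$ for all $\theta$.

The conditional covariance $A$ of one block given the others satisfies $x^TAx\ge\|x\|_1^2$. Averaging over sign vectors $x$ gives $\operatorname{trace}A\ge r^2$. Each block thus contains a coordinate with conditional variance at least $r$. Sudakov's minoration yields $\mathbb E\|G\|_\infty\ge c\sqrt{r\log(p/r)}$.

### 3.2 Orthosymmetric convex sets

For a metric space $(T,d)$ and $L\in\{0,1,\dots,\infty\}$, let
$$\gamma_2^L(T,d):=\inf\ \sup_{\theta\in T}\ \sum_{s=0}^L2^{s/2}d(\theta,T_s).$$
The infimum is over subsets $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$. Then $\gamma_2:=\gamma_2^\infty$ is equivalent to Talagrand's functional.

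A set is *orthosymmetric* if it is invariant under sign changes of the coordinates. If it is also convex, then with each point $\theta$ it contains the rectangle $Q(\theta):=\prod_j[-|\theta_j|,|\theta_j|]$. We write $\theta_S$ for $\theta$ with the entries outside $S$ set to zero, and $\xi$ for a standard Gaussian vector in $\mathbb R^n$. Define
$$w(T):=\mathbb E\sup_{\theta\in T}\xi^T\Psi\theta,\qquad\beta(\theta):=\sum_{s\ge0}2^{s/2}\min_{|S|<2^s}\|\theta_{S^c}\|_\psi .$$
The first quantity is the noise level of the linear model. The second is a weighted sum of sparse approximation errors.

**Definition 3.1** (Balancing weights). A vector $\mu\in(0,\infty)^p$ is *balancing* if $\|\sum_{j\in S}\psi_j/\mu_j\|_n\le\sqrt{|S|}$ for all $S$. We put
$$\ell(T):=\inf_{\mu\ \text{balancing}}\ \max_{\theta\in T}\ \sum_j\mu_j|\theta_j| .$$

**Theorem 3.2** (Hardest rectangle theorem). *Let $T\subset\mathbb R^p$ be compact, convex and orthosymmetric. For all $n$, $p$ and all envelopes,*
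$$\gamma_2(T,\|\cdot\|_\psi)\asymp w(T)+\ell(T)$$
*and*
$$\ell(T)\asymp\max_{\theta\in T}\beta(\theta)\asymp\sup_{\theta\in T}\gamma_2(Q(\theta),\|\cdot\|_\psi).$$
*Moreover, $W(T)\le C(w(T)+\ell(T))$. If $n\ge p$, then $W(T)\asymp w(T)+\ell(T)$.*

**Remark 3.2.** Let $T$ be the unit ball of a sign-invariant penalty norm $\Omega$. The penalty dominates the symmetrized process, in expectation on each of its balls and for all losses obeying (2), when $W(T)\le C\sqrt n$. Up to constants, the following two requirements are sufficient for this, and for $n\ge p$ they are necessary:

- $\Omega$ dominates the noise of the linear model, that is, $w(T)\le C\sqrt n$.
- For some balancing $\mu$, one has $\Omega(\theta)\ge c\sum_j\mu_j|\theta_j|/\sqrt n$ for all $\theta$.

The constant weights $\mu_j=\kappa_p$ are balancing. Hence a group Lasso or sorted $\ell_1$ penalty that meets the first requirement needs only the extra term $\kappa_p\|\theta\|_1/\sqrt n$.

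## 4 The geometry of the envelope norm

Since $\Psi$ has non-negative entries, $\|\theta\|_\psi$ is increasing in each $|\theta_j|$. For the same reason,
$$\|a\|_\psi^2\le(\Psi a)^T\Psi b\qquad\text{if }0\le a\le b,\tag{3}$$
$$\sum_s\|\theta_{D_s}\|_\psi^2\le\|\theta\|_\psi^2\qquad\text{if the sets }D_s\text{ are disjoint}.\tag{4}$$

For $z\in\mathbb R^n$ and $k\le m$, any $k$ entries of $\Psi^Tz$ have sum at most $\kappa_m\sqrt k\,\|z\|_2$. Hence
$$(\Psi^Tz)_j\le\kappa_m\|z\|_2/\sqrt k\qquad\text{if entry $j$ is not among the $k$ largest}.\tag{5}$$
Ties are always broken by a fixed rule.

### 4.1 Chaining along supports

The first lemma is the usual generic chaining bound, stopped at level $\log_2 n$.

**Lemma 4.1.** *With $L=\lfloor\log_2n\rfloor$, we have $W(T)\le C\gamma_2^L(T,\|\cdot\|_\psi)$.*

**Proof.** Let $\pi_s\theta$ be a nearest point to $\theta$ in $T_s$, and let $\pi_{-1}\theta:=0$. There are at most $2^{2^{s+1}}$ pairs $(\pi_s\theta,\pi_{s-1}\theta)$. For $u\ge4$, Hoeffding's inequality and a union bound show that, with probability at least $1-Ce^{-u^2/4}$,
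$$|\varepsilon^T(F(\pi_s\theta)-F(\pi_{s-1}\theta))|\le u2^{s/2}\|\pi_s\theta-\pi_{s-1}\theta\|_\psi\qquad\forall\ \theta,\ s\le L .$$
The remainder satisfies $|\varepsilon^T(F(\theta)-F(\pi_L\theta))|\le2^{(L+1)/2}\|\theta-\pi_L\theta\|_\psi$ by the Cauchy–Schwarz inequality. Also, $\|\pi_0\theta\|_\psi$ is the distance from $0\in T$ to $T_0$. Sum over $s$ and integrate over $u$. $\square$

The next lemma is the main step. A Euclidean approximation of $\Psi|\theta|$ does not determine $\theta$. It does reveal which columns of $\Psi$ correlate with the part of $\theta$ that is not yet described. We encode those coordinates separately and repeat.

**Lemma 4.2.** *Let $T\subset B_M$ be any compact set, and let $w_+:=\mathbb E\sup_{\theta\in T}\big|\xi^T\Psi|\theta|\big|$. For all $L\le\infty$,*
$$\gamma_2^L(T,\|\cdot\|_\psi)\le C(w_++M\kappa_{2^L}),$$
*where $\kappa_\infty:=\kappa_p$.*

**Proof.** The nets we construct do not depend on $L$, so we may take $L$ finite. Put $\kappa:=\kappa_{2^L}$ and $R:=\max_T\|\theta\|_\psi\le\sqrt{\pi/2}\,w_+$. We may assume $R>0$.

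The majorizing measure theorem (Talagrand (2005), Theorem 2.1.1) states that $\gamma_2(V,\|\cdot\|_2)\le C\,\mathbb E\sup_{v\in V}\xi^Tv$ for bounded $V\subset\mathbb R^n$. Apply it to $V=\{\Psi|\theta|:\theta\in T\}$. We obtain maps $\theta\mapsto y_s$, taking at most $2^{2^s}$ values, such that
$$\sum_{s\ge0}2^{s/2}\delta_s\le Cw_+,\qquad\delta_s:=\big\|\Psi|\theta|-y_s\big\|_2 .\tag{6}$$

For each index set $S$ and each $t\ge0$, we also fix a finite set $\mathcal N_t(S)$ of vectors supported on $S$. It is the union, over $l=0,\dots,t$, of a $(2^{-l}R/16)$-net of the $\|\cdot\|_\psi$-ball of radius $2^{1-l}R$ in $\mathbb R^S$. By the volume bound, we can arrange that $|\mathcal N_t(S)|\le(t+1)65^{|S|}$. Every $x\in\mathbb R^S$ with $\|x\|_\psi\le2R$ lies within distance $(\|x\|_\psi\vee2^{-t}R)/16$ of $\mathcal N_t(S)$.

*Construction.* Fix $\theta\in T$ and write $a:=|\theta|$. We define increasing sets $S_t$ and vectors $\theta^t$ supported on $S_t$, starting from $S_0=\emptyset$ and $\theta^0=0$. Step $t$ consists of three operations.

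1. Put $z_t:=y_t-\Psi|\theta^t|$.
2. Let $S_{t+1}$ be the union, over $s\le t$, of the index sets of the $\lceil2^{(s+t)/2}\rceil$ largest entries of $\Psi^Tz_s$. If this number exceeds $p$, take all indices.
3. Obtain $\theta^{t+1}$ by adding to $\theta^t$ a point of $\mathcal N_t(S_{t+1})$ nearest to $\theta_{S_{t+1}}-\theta^t$.

We have $|S_{t+1}|\le7\cdot2^t$. Given the earlier steps, step $t$ thus has at most
$$2^{2^t}(t+1)65^{7\cdot2^t}\le2^{45\cdot2^t}$$
outcomes. Consequently, $\theta^s$ takes at most $2^{2^{s+6}}$ values as $\theta$ ranges over $T$.

*The error on $S_s$.* Put
$$e_s:=\|\theta_{S_s}-\theta^s\|_\psi,\qquad d_s:=\|\theta_{S_s^c}\|_\psi\le R .$$
Then $\|\theta_{S_{s+1}}-\theta^s\|_\psi\le e_s+d_s$. By induction, $e_s\le R$ and
$$e_{s+1}\le(e_s+d_s+2^{-s}R)/16 .\tag{7}$$

*The error outside $S_s$.* Let $m_t:=\|\theta_{S_{t+2}\setminus S_{t+1}}\|_1$ for $t<L$, and let $m_L:=\|\theta_{S_{L+1}^c}\|_1$. These masses add up to at most $M$.

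If $s\le t\le L$ and $j\notin S_{t+1}$, then (5) gives $(\Psi^Tz_s)_j\le\kappa\|z_s\|_22^{-(s+t)/4}$. Therefore
$$z_s^T\Psi a_{S_{s+1}^c}\le\|z_s\|_2\,h_s,\qquad h_s:=\kappa\sum_{t=s}^Lm_t2^{-(s+t)/4}.$$
Exchanging the order of summation gives
$$\sum_{s\le L}2^{s/2}h_s=\kappa\sum_{t\le L}m_t\sum_{s\le t}2^{(s-t)/4}\le7\kappa M .\tag{8}$$

The definition of $z_s$ gives $\|\Psi a_{S_s^c}-z_s\|_2\le\delta_s+e_s$, and so $\|z_s\|_2\le d_s+\delta_s+e_s$. By (3),
$$d_{s+1}^2\le(\Psi a_{S_{s+1}^c})^T\Psi a_{S_s^c}\le d_{s+1}(\delta_s+e_s)+\|z_s\|_2h_s .$$
It follows that
$$d_{s+1}\le\delta_s+e_s+\sqrt{\|z_s\|_2h_s}\le\tfrac14d_s+\tfrac54(\delta_s+e_s)+h_s .\tag{9}$$

*Summation.* Let $q_s:=d_s+4e_s$, so that $\|\theta-\theta^s\|_\psi\le q_s$ and $q_0\le R$. By (7) and (9),
$$q_{s+1}\le\tfrac12q_s+2\delta_s+h_s+2^{-s}R .$$
Multiply by $2^{(s+1)/2}$ and sum over $s<L$. Since $\sqrt2/2<1$, (6) and (8) yield
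$$\sum_{s\le L}2^{s/2}q_s\le C(w_++\kappa M).$$

Finally, replace each possible value of $\theta^s$ by a nearest point of $T$. This at most doubles the error. Call the resulting set $T_{s+6}$, and let $T_0=\dots=T_5$ consist of one point of $T$. The first six levels contribute at most $CR\le Cw_+$. $\square$

### 4.2 The linear term

Non-negativity also explains why only $n\wedge p$ columns appear in $\nu_n$.

**Lemma 4.3.** *We have $\mathbb E\|\Psi^T\xi\|_\infty\le C(\kappa_n+\nu_n)$.*

**Proof.** Order the columns by decreasing norm. Those with $K_{(j)}<3\kappa_n/\sqrt n$ contribute at most $3\kappa_n$, by the Cauchy–Schwarz inequality. For the others, put $t_j:=3\kappa_n/K_{(j)}\in[3,\sqrt n]$.

The variable $g:=(\Psi^T\xi)_j/K_{(j)}$ is standard normal and independent of $\|\xi\|_2^2-g^2$. By Markov's inequality, the event
$$\{t_j<g\le2t_j,\quad\|\xi\|_2^2-g^2\le5n\}$$
has probability at least $\frac45t_j(2\pi)^{-1/2}e^{-2t_j^2}\ge\frac12e^{-2t_j^2}$. On this event, $(\Psi^T\xi)_j>\kappa_n\|\xi\|_2/\sqrt n$. By (5), at most $n$ indices satisfy the last inequality simultaneously. Since $t_j$ is non-decreasing, taking expectations gives $je^{-2t_j^2}\le2n$.

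For $j\ge4n^2$, this implies $K_{(j)}\sqrt{\log j}\le6\kappa_n$. For $j<4n^2$, monotonicity gives $K_{(j)}\sqrt{\log(j+1)}\le2\nu_n$. Finally, any centered Gaussian variables $G_j$ satisfy $\mathbb E\max_j|G_j|\le C\max_j\sqrt{\operatorname{var}(G_j)\log(j+1)}$, by a union bound. $\square$

### 4.3 From rectangles to weights

**Lemma 4.4.** *For every $b\in(0,\infty)^p$ there is a balancing $\mu$ with $\sum_j\mu_jb_j\le54\,\beta(b)$.*

**Proof.** Let $A_s$ attain $\sigma_s:=\min_{|S|<2^s}\|b_{S^c}\|_\psi$. Then $A_0=\emptyset$, and $A_s=\{1,\dots,p\}$ once $2^s>p$. The sets
$$D_s:=A_{s+1}\setminus(A_0\cup\dots\cup A_s)$$
partition $\{1,\dots,p\}$. They satisfy $|D_s|<2^{s+1}$ and $d_s:=\|b_{D_s}\|_\psi\le\sigma_s$.

Define non-negative vectors in $\mathbb R^n$ by
$$g_s:=2^{s/2}\Psi b_{D_s}/d_s,\qquad h_s:=\sum_{t\le s}2^{(s-t)/4}g_t,$$
with $g_s:=0$ if $D_s$ is empty. Then $\|h_s\|_2\le7\cdot2^{s/2}$. Entrywise, $g_s\le h_s$ and $h_{s+1}\ge2^{1/4}h_s$. Put
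$$\tilde\mu_j:=(\Psi^Th_s)_j+2^{-s/2}d_s/b_j,\qquad j\in D_s .$$
We have $\sum_{j\in D_s}\tilde\mu_jb_j\le9\cdot2^{s/2}d_s$, so that $\sum_j\tilde\mu_jb_j\le9\beta(b)$.

It remains to show that $\mu:=6\tilde\mu$ is balancing. Let $u\in\mathbb R^n$ be non-negative. If $j\in D_s$ and $(\Psi^Tu)_j\ge\tilde\mu_j$, then
$$1\le2^{s/2}d_s^{-1}b_j\big(\Psi^T(u-h_s)_+\big)_j .$$
Summing over $j$ gives
$$\#\{j:(\Psi^Tu)_j\ge\tilde\mu_j\}\le\sum_sg_s^T(u-h_s)_+\le\sum_{i=1}^nu_i\sum_{s:\,h_{s,i}<u_i}h_{s,i}\le7\|u\|_2^2 .$$
The last step uses the geometric growth of $h_{s,i}$ in $s$.

Now let $\|u\|_2=1$. Applying this bound to multiples of $u$ shows that the $k$-th largest of the ratios $(\Psi^Tu)_j/\tilde\mu_j$ is at most $\sqrt{7/k}$. Their sum over any set $S$ is thus at most $2\sqrt{7|S|}\le6\sqrt{|S|}$. The maximum of this sum over non-negative unit vectors $u$ equals $\|\sum_{j\in S}\psi_j/\tilde\mu_j\|_n$. $\square$

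### 4.4 Extremal losses

**Lemma 4.5.** *Let $b,v\in[0,\infty)^p$, and let $D$ be a set of $k$ coordinates on which $b_jv_j\ge\alpha>0$. Let $I\subset\{1,\dots,n\}$ have at least $k$ elements. There is a map $F:\mathbb R^p\to\mathbb R^n$, with $F(0)=0$ and $F_i\equiv0$ for $i\notin I$, such that*
$$|F_i(\theta)-F_i(\tilde\theta)|\le|I|^{-1/2}\sum_{j\in D}v_j|\theta_j-\tilde\theta_j|\tag{10}$$
*and*
$$\mathbb E\sup_{\theta\in Q(b_D)}\varepsilon^TF(\theta)\ge k^{3/2}\alpha/28 .$$

**Proof.** Let $N(\theta):=\sum_{j\in D}v_j|\theta_j|$ and $m:=1\vee\lfloor k/6\rfloor\ge k/12$. There are $2^m$ sign vectors on $D$ with mutual Hamming distances at least $k/4$. For $m=1$, take two opposite vectors. Otherwise select them greedily: by Hoeffding's inequality, a Hamming ball of radius $k/4$ covers a fraction at most $e^{-k/8}\le2^{-k/6}$ of the cube.

Multiply these sign vectors entrywise by $b_D$. This gives points $x^\tau\in Q(b_D)$, indexed by $\tau\in\{\pm1\}^m$, with $N(x^\tau)\ge k\alpha$ and $N(x^\tau-x^{\tau'})\ge k\alpha/2$ for $\tau\ne\tau'$.

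Split $I$ into groups $I_1,\dots,I_m$ of size at least $|I|/(2m)$, and put
$$F_i(\theta):=|I|^{-1/2}\sum_\tau\tau_l\,\big(k\alpha/4-N(\theta-x^\tau)\big)_+,\qquad i\in I_l .$$
At each $\theta$ at most one term is non-zero, and at $\theta=0$ none is. If different terms $\tau$ and $\tau'$ are active at $\theta$ and $\tilde\theta$, then
$$|I|^{1/2}|F_i(\theta)-F_i(\tilde\theta)|\le k\alpha/2-N(\theta-x^\tau)-N(\tilde\theta-x^{\tau'})\le N(\theta-\tilde\theta).$$
In the other cases, (10) is immediate. By Khinchin's inequality with constant $1/\sqrt2$,
$$\mathbb E\max_\tau\varepsilon^TF(x^\tau)=\frac{k\alpha}{4\sqrt{|I|}}\sum_{l=1}^m\mathbb E\Big|\sum_{i\in I_l}\varepsilon_i\Big|\ge\frac{k\alpha\sqrt m}{8}\ge\frac{k^{3/2}\alpha}{28}.\qquad\square$$

Inequality (10) is Condition 1.1 for the envelope matrix $\Psi'$ with entries $v_j|I|^{-1/2}$ on $I\times D$ and zero elsewhere. If $v=\Psi^Tu$ for a non-negative unit vector $u$, then
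$$\|\theta\|_{\psi'}=u^T\Psi|\theta_D|\le\|\theta_D\|_\psi .\tag{11}$$

**Lemma 4.6.** *Let $n\ge p$ and $b\in[0,\infty)^p$. There is a map $F:\mathbb R^p\to\mathbb R^n$ satisfying (2) with $\mathbb E\sup_{\theta\in Q(b)}\varepsilon^TF(\theta)\ge c\,\beta(b)$.*

**Proof.** Let $\alpha_k$ be the maximum, over non-negative unit vectors $u$, of the $k$-th largest of the numbers $b_j(\Psi^Tu)_j$. Put $\alpha_k:=0$ for $k>p$. We first show that
$$\beta(b)\le C\sum_{s\ge0}2^{3s/2}\alpha_{2^s}.\tag{12}$$

Define $\sigma_s$ as in Lemma 4.4. Suppose that $\sigma_s>0$, let $S$ attain it, and take $u=\Psi b_{S^c}/\sigma_s$. Form $S'$ by adding to $S$ the indices of the $2^s$ largest numbers $b_j(\Psi^Tu)_j$. Then $|S'|<2^{s+1}$, and (3) gives
$$\sigma_{s+1}^2\le(\Psi b_{S'^c})^T\Psi b_{S^c}\le\sigma_s\sum_{k>2^s}\alpha_k .$$
Hence $\sigma_{s+1}\le\sigma_s/4+\sum_{t\ge s}2^t\alpha_{2^t}$, which is also true when $\sigma_s=0$. For $s=0$, the same choice of $u$ gives $\sigma_0\le\sum_k\alpha_k\le\sum_t2^t\alpha_{2^t}$. Multiplying the recursion by $2^{(s+1)/2}$ and summing proves (12).

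For each $s$ with $\alpha_{2^s}>0$, take a maximizing $u_s$ and $2^s$ indices on which $b_j(\Psi^Tu_s)_j\ge\alpha_{2^s}$. From these index sets, successively select disjoint subsets $D_s$ with $|D_0|=1$ and $|D_s|=2^{s-1}$ for $s\ge1$. This is possible because the earlier subsets have $2^{s-1}$ elements in total. Since $n\ge p$, there are also disjoint sets of rows $I_s$ with $|I_s|=|D_s|$.

Let $F$ be the sum of the maps given by Lemma 4.5 for $D_s$, $I_s$ and $v=\Psi^Tu_s$. It satisfies (2) by (10), (11) and (4). The summands depend on disjoint sets of coordinates, so their suprema over $Q(b)$ add. Now use (12). $\square$

**Remark 4.1.** These losses also defeat the estimator. Let $k\le n\wedge p$ and $M=k^{3/2}/(120\sqrt n)$. Take $F$ from Lemma 4.5 with $v_j=1$, $b_j=\alpha=M/k$ and $|I|=n$. With observations $X_i=(i,\varepsilon_i)$, put
$$\rho_\theta(X_i):=\|\theta\|_2^2-\sqrt n\,\varepsilon_iF_i(\theta),\qquad\theta\in\mathbb R^p .$$
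Condition 1.1 holds with $K_n=1$ and $\kappa_n=\sqrt k$. The true parameter is $0$, and the excess risk is $\|\theta\|_2^2$.

The variable $Z:=\max_\tau\varepsilon^TF(x^\tau)$ satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$, by the inequalities of Minkowski and Khinchin. By the Paley–Zygmund inequality, $Z\ge M\sqrt k/56$ with probability at least $1/8$. On this event, for every $\lambda\le\sqrt{k/n}/120$, the penalized criterion is negative at some $x^\tau$. It is non-negative wherever $\|\theta_D\|_1\le3M/4$, because $F$ vanishes there. Hence $\|\hat\theta\|_2^2\ge ck^2/n$, whereas the oracle bound would be of order $\lambda^2$.

## 5 Concluding remarks

The lower bounds concern the information in the Gram matrix, as expressed by (2). For one particular array of envelopes, Condition 1.1 can contain more information. The envelopes $\psi_j\equiv1$ and $\psi_j=\sqrt n\,1\{i=1\}$ have the same Gram matrix, but the second choice forces $E_n\le M/\sqrt n$. We do not determine the worst case for each individual array. Nor do we determine $W(T)$ for general orthosymmetric sets when $p>n$. In that range, Theorem 3.2 gives the order of $\gamma_2$ and an upper bound for $W(T)$.

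Convexity is needed in the reduction to rectangles. Take $\psi_j\equiv1$, and let $T$ consist of the $k$-sparse vectors in $B_1$. Then $w(T)+\max_T\beta\le C\sqrt k$, whereas the usual packing of sparse vectors gives $\gamma_2(T,\|\cdot\|_\psi)\ge c\sqrt{k\log(p/k)}$.

## 6 Proofs of Theorems 3.1, 3.2 and 2.1

**Proof of Theorem 3.1.** For (i), note that $w_+\le M\,\mathbb E\|\Psi^T\xi\|_\infty$, and combine Lemmas 4.1, 4.2 and 4.3. For (ii), it suffices to achieve each of the two terms separately.

*The term $\kappa_n$.* Let $S$ attain $\kappa_n$. Put $u:=\Psi1_S/\|\Psi1_S\|_2$ and $v:=\Psi^Tu$, so that $\sum_{j\in S}v_j=\kappa_n\sqrt{|S|}$. Since $\sum_{k\le|S|}k^{-1/2}\le2\sqrt{|S|}$, there is a $k\le|S|\le n$ for which the $k$ largest $v_j$ are all at least $\kappa_n/(2\sqrt k)$.

Apply Lemma 4.5 to these $k$ coordinates, with $b_j=M/k$ and $I=\{1,\dots,n\}$. The rectangle $Q(b_D)$ lies in $B_M$, and the expected supremum is at least $M\kappa_n/56$. The envelopes are dominated as required, by (11).

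*The term $\nu_n$.* Let $j\le n\wedge p$ attain $\nu_n$. If $j<4$, then $\nu_n\le2\kappa_n$ and we are done. Otherwise let $m:=\lfloor\frac12\log_2j\rfloor\ge1$, so that $m2^m\le n$.

Assign disjoint sets of $m$ rows to the $2^m$ columns of largest norm. Let $\Psi'$ equal $K_{(j)}/\sqrt m$ in these positions and zero elsewhere. Applying (4) to singletons gives $\|\cdot\|_{\psi'}\le\|\cdot\|_\psi$. Take $F(\theta):=\Psi'\theta$. With probability at least $1-1/e$, one of the $2^m$ sets of rows carries only positive signs. The expected supremum over $B_M$ is therefore at least $(1-1/e)MK_{(j)}\sqrt m\ge cM\nu_n$. $\square$

**Proof of Theorem 3.2.** Let $\mu$ be balancing. Replacing $\theta_j$ by $\mu_j\theta_j$ and $\psi_j$ by $\psi_j/\mu_j$ preserves the envelope norm and makes $\kappa_p\le1$. By orthosymmetry, $w_+\le w(T)$. Lemmas 4.1 and 4.2 thus give
$$W(T)\le C\gamma_2(T,\|\cdot\|_\psi)\le C'(w(T)+\ell(T)).\tag{13}$$

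The balancing vectors form a convex set, because $x\mapsto1/x$ is convex and the envelope norm is monotone. The set $T_+:=T\cap[0,\infty)^p$ is compact and convex. For a bilinear function on a product of two convex sets, one of them compact, infimum and supremum may be exchanged (Sion (1958)). Hence
$$\ell(T)=\sup_{b\in T_+}\ \inf_{\mu\ \text{balancing}}\ \sum_j\mu_jb_j\le54\max_T\beta .\tag{14}$$
The inequality follows from Lemma 4.4. When $b$ has zero entries, apply the lemma to $b+\eta\mathbf 1$ and let $\eta\downarrow0$, using the continuity of $\beta$.

Suppose now that $n\ge p$. Lemma 4.6 gives $W(T)\ge c\max_T\beta$. Next, the map $F(\theta)=O\Psi\theta$ satisfies (2) for every orthogonal matrix $O$. If $O$ is Haar distributed, then $O^T\varepsilon$ is uniform on the sphere of radius $\sqrt n$. Averaging over $O$ gives
$$W(T)\ge\sqrt n\,w(T)/\mathbb E\|\xi\|_2\ge w(T).$$
Together with (13) and (14), this proves
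$$W(T)\asymp\gamma_2(T,\|\cdot\|_\psi)\asymp w(T)+\ell(T)\asymp w(T)+\max_T\beta .\tag{15}$$

If $n<p$, append zero rows to $\Psi$. This changes none of the last three expressions in (15), so they are equivalent for all $n$ and $p$.

Finally, let $b\ge0$. Every balancing $\mu$ satisfies $\mu_j\ge\|\psi_j\|_n$, so $w(Q(b))\le\sum_jb_j\|\psi_j\|_n\le\ell(Q(b))$. Applying (14) and (15) to $Q(b)$, on which $\beta$ is largest at $b$, gives
$$\gamma_2(Q(b),\|\cdot\|_\psi)\asymp\ell(Q(b))\asymp\beta(b).$$
Since $\ell(Q(b))\le\ell(T)$ for $b\in T_+$, inequality (14) can be reversed up to a constant. $\square$

**Proof of Theorem 2.1.** We follow the symmetrization and peeling scheme of van de Geer (2013, Section 3). Put
$$f_\theta:=\frac{\rho^c_\theta-\rho^c_{\theta^*}}{\|\theta-\theta^*\|_1\vee\lambda_0},\qquad\theta\in\Theta_M(\theta^*),$$
and write $P_n^\varepsilon f:=n^{-1}\sum_i\varepsilon_if(X_i,i)$. Condition 1.1 gives $Pf_\theta^2\le\bar K^2\le n\lambda_0^2/8$. Under this variance bound, the symmetrization inequality (Pollard (1984)) states that
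$$\mathbb P\Big(\sup_\theta|(P_n-P)f_\theta|>\lambda_0\Big)\le4\,\mathbb P\Big(\sup_\theta|P_n^\varepsilon f_\theta|>\lambda_0/4\Big).$$

Fix a sample in $\mathcal T_0$. For a class of functions with $\|f\|_n\le R$, the variable $\sup_f|P_n^\varepsilon f|$ exceeds its mean by more than $R\sqrt{8t/n}$ with probability at most $e^{-t}$ (Massart (2000)). Apply this and (1) on the balls of radius $M_l:=2^l\lambda_0$, $l=0,\dots,J-1$, with $R=M_l\bar K$. If the constant in $\lambda_0$ is large enough, then with conditional probability at least $1-Je^{-t}$,
$$\sup_{\theta\in\Theta_{M_l}(\theta^*)}|P_n^\varepsilon(\rho^c_\theta-\rho^c_{\theta^*})|\le\lambda_0M_l/8\qquad\forall\ l .$$
Each $\theta\in\Theta_M(\theta^*)$ lies in one of these balls with $M_l\le2(\|\theta-\theta^*\|_1\vee\lambda_0)$. On the above event, therefore, $\sup_\theta|P_n^\varepsilon f_\theta|\le\lambda_0/4$. Integrating over the sample completes the proof. $\square$
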